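# On the Exact Worst-Case Loss of Expected-Likelihood Diagonal Loading for Large Arrays, and the Limit of All Steering-Independent Loading Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Xie tune the loading factor of the adaptive matched filter (AMF) separately for each steering vector. In simulations this gains 0.4–0.5 dB over expected-likelihood (EL) loading, whose near optimality has remained unproved. We determine how large the gain can be. The setting is Gaussian data with dimension $N$, sample size $K$, $N/K\to c\in(0,1)$, and covariance eigenvalues bounded above and below by arbitrary constants. We find the exact worst-case gain when the clutter leaves a fraction $\nu$ of the dimensions to white noise. For clutter of rank $o(N)$ it is less than $1/(1-\mathrm e^{-2})$, or 0.632 dB, and this constant is sharp as $c\to1$. As $\nu\to0$ it grows exponentially in $1/\nu$, and EL can then be exponentially worse than no loading, even for a random steering vector. We also find the exact minimax loss of all loading rules that ignore the steering vector. The lower bound holds even for rules that know the covariance matrix, and a data-driven rule attains it when $\nu$ is given. Finally, we construct one rule that uses neither $\nu$ nor the noise power and is within 0.512 dB of the minimax value for every $c$ and $\nu$.

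## I. Introduction

### A. Background and Related Works

An adaptive filter built from the sample covariance matrix (SCM) $\hat{\mathbf R}$ retains about a fraction $1-N/K$ of the optimal signal-to-clutter-plus-noise ratio (SCNR) [2]. Diagonal loading replaces $\hat{\mathbf R}$ by $\hat{\mathbf R}+\lambda\mathbf I$ and can recover much of this loss. There are two ways to select $\lambda$.

The first ignores the steering vector, so one loaded matrix serves every look direction. Examples are a fixed multiple of the noise power, mean-square-error shrinkage [6], and the EL rule of Abramovich, Spencer and Gorokhov [3]. EL increases $\lambda$ until the likelihood ratio of the loaded matrix falls to a value typical of the true covariance matrix. Its reputation for near optimality rests on simulations [3], [7]. It resembles the discrepancy principle, which is known to oversmooth in nonparametric regression [8].

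The second maximizes the asymptotic SCNR in each look direction, as proposed by Mestre and Lagunas [4]. Zhou and Xie [1] showed that this also maximizes the asymptotic detection probability of loaded detectors, and they supplied a constant false alarm rate (CFAR) normalization. They noted that the near optimality of EL had no proof. They also observed that their gain over EL was small and appeared not to depend on $K$. How large that gain can be, over EL or over any rule of the first kind, was left undetermined.

Other optimality results concern different questions. The classical analysis of loading assumes a few strong interferers [9]. Robinson, Malinas and Hero [10] optimize eigenvalue shrinkage for spiked covariance matrices and random steering vectors. Cheng, Chen and Song [11] give first-order local minimax bounds for beamforming as the sample size grows. Stark, Köstenberger and Dörnemann [12] characterize when tuned ridge regression is the best spectral filter. We know of no earlier worst-case SCNR guarantee for EL loading.

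### B. Overview of Main Ideas and Contributions

The *gap* of a rule is the SCNR of the best loading factor in hindsight divided by the SCNR that the rule achieves.

*1) Main idea for the upper bounds:* The asymptotic SCNR is the product of a sampling factor, which increases with $\lambda$, and a mismatch factor, which decreases. We write the reciprocal mismatch factor as a mixture of explicit functions, with weights that do not depend on $\lambda$. This extends the Kantorovich inequality to a comparison of two loading factors. Monotonicity of the terms in the EL equation then shows that a two-level spectrum is the worst one, both for loading too little and for loading too much.

*2) Main idea for the lower bounds:* One two-level covariance matrix has look directions that need heavy loading and others that are damaged by it. A rule that ignores the steering vector must serve both.

*3) Contributions:* Under assumptions (A1)–(A3) below, we obtain the following.

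- **The exact worst-case gap of EL**, including the 0.632 dB bound and the exponential growth (Theorems 1 and 2).
- **The exact minimax gap** of all steering-independent rules (Theorem 3).
- **Edge loading**, which is within a factor $9/8$ of minimax for all clutter ranks at once (Theorem 4).

### C. Organization and Notations

*Organization:* Section II reduces the problem to a two-level model. Section III analyzes EL. Section IV gives the general lower bound and the new rules. Section V evaluates the formulas, and Section VI concludes.

*Notations:* The eigenvalues of $\mathbf R$ are $t_1\le\dots\le t_N$, and those of $\hat{\mathbf R}$ are $\hat t_1\le\dots\le\hat t_N$. Logarithms are natural. The symbols $o_P$ and $O_P$ refer to probability as $N\to\infty$.

## II. Worst-Case Performance of a Loading Rule in the Large Dimensional Regime

We use the model of [1].

- (A1) $c_N=N/K\to c\in(0,1)$.
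- (A2) The $K$ secondary vectors are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf R)$. The $t_i$ stay in a compact subset of $(0,\infty)$ as $N$ grows.
- (A3) The primary vector is $b\mathbf s+\mathbf c_0$, where $\|\mathbf s\|=1$ and $\mathbf c_0\sim\mathcal{CN}(\mathbf 0,\mathbf R)$ is independent of the secondary data.

A *scenario* is a sequence $(\mathbf R,\mathbf s)$ satisfying these assumptions. The compact set may depend on the scenario. For $\nu\in[0,1]$, let $\mathcal C_\nu$ contain the scenarios in which $t_1$ has multiplicity at least $(\nu-o(1))N$. Equivalently, $\mathbf R$ describes white noise plus clutter of rank at most $(1-\nu+o(1))N$. Thus $\mathcal C_1$ is low-rank clutter, and $\mathcal C_0$ contains every scenario.

### A. The Gap

For $\lambda\in[0,\infty]$, put $\mathbf w_\lambda=(1+\lambda)(\hat{\mathbf R}+\lambda\mathbf I)^{-1}\mathbf s$, with $\mathbf w_\infty=\mathbf s$. Its normalized SCNR is

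$$\eta(\lambda)=\frac{|\mathbf w_\lambda^H\mathbf s|^2}{(\mathbf w_\lambda^H\mathbf R\mathbf w_\lambda)(\mathbf s^H\mathbf R^{-1}\mathbf s)}.$$

Given the secondary data, the filter output is Gaussian. At conditional false alarm probability $P_{\rm fa}$ and optimal SCNR $S$, the detection probability is therefore $Q(\sqrt{2S\eta},\sqrt{-2\log P_{\rm fa}})$ for a Swerling 0 target, where $Q$ is the Marcum function. For a Swerling I target it is $P_{\rm fa}^{1/(1+S\eta)}$. A ratio of two values of $\eta$ is thus a detection loss.

The gap of a rule $\hat\lambda$ and its worst case are

$$\Gamma=\frac{\max_{\lambda\in[0,\infty]}\eta(\lambda)}{\eta(\hat\lambda)},\qquad G_\nu(\hat\lambda)=\inf\{g:\Pr(\Gamma>g)\to0\text{ in every scenario of }\mathcal C_\nu\}.$$

A rule is *steering-independent* if it is a function of the secondary data, and possibly of $\mathbf R$ and auxiliary randomness, but not of $\mathbf s$.

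### B. Deterministic Equivalents

Define the increasing functions

$$q(u)=\frac u{1+u},\qquad \omega(u)=1-\frac1{(1+u)^2},\qquad f(u)=\log(1+u)-q(u),$$

$$\psi(m)=m-(1-c)\log\Big(1+\frac m{1-c}\Big).$$

In formulas for finite $N$, the symbol $c$ is read as $c_N$. With $\langle\varphi\rangle_\rho=K^{-1}\sum_i\varphi(\rho/t_i)$, put

$$\delta(\rho)=1-c+\langle q\rangle_\rho,\qquad d(\rho)=1-c+\langle\omega\rangle_\rho,\qquad F(\rho)=\langle f\rangle_\rho+\psi(\langle q\rangle_\rho).$$

The equation $\lambda=\rho\,\delta(\rho)$ defines the *effective loading* $\rho=\rho(\lambda)$. The derivative of $\lambda$ with respect to $\rho$ is $d(\rho)\in[1-c,1]$. The function $\kappa$ of [1] becomes

$$\kappa(\rho)=d(\rho)A(\rho),\qquad A(\rho)=\frac{(\mathbf s^H(\mathbf R+\rho\mathbf I)^{-1}\mathbf s)^2}{(\mathbf s^H\mathbf R^{-1}\mathbf s)\,\mathbf s^H\mathbf R(\mathbf R+\rho\mathbf I)^{-2}\mathbf s},$$

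where $d$ is denoted by $1-\gamma$ in [1]. The sample versions of $\delta$ and $d$ are

$$\hat\delta(\lambda)=1-c_N+\frac1K\sum_i\frac\lambda{\hat t_i+\lambda},\qquad \hat d(\lambda)=\frac{\hat\delta(\lambda)^2}{1-c_N+\frac1K\sum_i\frac{\lambda^2}{(\hat t_i+\lambda)^2}}.$$

The EL loading factor $\hat\lambda_{\rm EL}$ solves

$$\sum_i f(\lambda/\hat t_i)=-\log\zeta_{0.5}.$$

Here $\zeta_{0.5}$ is the median of $\det(\mathbf W)\exp(N-\operatorname{tr}\mathbf W)$ with $\mathbf W=\mathbf R^{-1/2}\hat{\mathbf R}\mathbf R^{-1/2}$. It does not depend on $\mathbf R$. Set

$$\ell=\ell(c)=1+\frac{1-c}c\log(1-c)\in(0,1).$$

**Lemma 1.** *In every scenario, uniformly in $\lambda\in[0,\infty]$ and with $\rho=\rho(\lambda)$,*

$$\eta(\lambda)/\kappa(\rho)=1+o_P(1),\qquad \hat\delta(\lambda)=\delta(\rho)+o_P(1),\qquad \hat d(\lambda)=d(\rho)+o_P(1).$$

*Moreover, $F(\rho(\hat\lambda_{\rm EL}))=c\ell+o_P(1)$. The steering-dependent rule of [1], maximized over $[0,\infty]$, has $\Gamma=1+o_P(1)$.*

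*Proof:* See Appendix A. ∎

**Remark 1.** By the last statement, $G_\nu(\hat\lambda)$ is exactly the largest asymptotic gain that the optimized loading of [1] can achieve over $\hat\lambda$ in $\mathcal C_\nu$.

### C. Reduction to a Two-Level Model

For $x,v\ge0$, define

$$\phi_x(v)=1+\frac{xv^2}{(1+v+x)^2}=\frac{(1+x)((1+v)^2+x)}{(1+v+x)^2},\qquad \Phi(v)=\max_x\phi_x(v)=\frac{(2+v)^2}{4(1+v)}.$$

The maximum occurs at $x=1+v$ and is the Kantorovich constant. Each $\phi_x$ is nondecreasing.

**Lemma 2.** *For any $\mathbf s$ and any $0<t\le t_1$, the function $\rho\mapsto1/A(\rho)$ is a convex combination of functions $\rho\mapsto\phi_x(\rho/t)$. In particular, $A$ is nonincreasing.*

*Proof:* Let $m(\rho)=\mathbf s^H(\mathbf R+\rho\mathbf I)^{-1}\mathbf s$ and $h=1/m$. Let $\tau_j\ge t$ be the eigenvalues of the compression of $\mathbf R$ to $\mathbf s^\perp$. The Schur complement formula gives numbers $b_j\ge0$ such that

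$$\frac{h(\rho)}{h(0)}=1+\frac\rho{h(0)}+\sum_jb_j\frac\rho{\rho+\tau_j}.$$

Hence

$$\frac1{A(\rho)}=\frac{m(0)(\rho m)'}{m^2}=\frac{h-\rho h'}{h(0)}=1+\sum_jb_j\frac{\rho^2}{(\rho+\tau_j)^2}.$$

The sum is the familiar bias term of ridge regression; compare [13]. Discard the terms with $b_j=0$ and put $x_j=\tau_j/t-1$. Since $h(-u)>0$ for $0<u<t$, letting $u\uparrow t$ shows that $x_j>0$ and $\sum_jb_j/x_j\le1$. Give weight $b_j/x_j$ to $\phi_{x_j}$ and the remaining weight to $\phi_0=1$. ∎

The two-level model has a fraction $\nu>0$ of its eigenvalues equal to 1, while the others tend to infinity. Its versions of $d$ and $F$ are

$$d_\nu(v)=1-c+c\nu\,\omega(v),\qquad F_\nu(v)=c\nu f(v)+\psi(c\nu q(v)).$$

Put $D_\nu=1-c+c\nu$. For clutter rank $k\approx(1-\nu)N$, this is the limit of $1-k/K$. The central function of this paper is

$$W_\nu(v)=\frac{\max\{1,J_\nu(v)\}}{d_\nu(v)},\qquad J_\nu(v)=\max_{0\le x\le\infty,\ 0\le v'\le v}d_\nu(v')\frac{\phi_x(v)}{\phi_x(v')},\tag{1}$$

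with $\phi_\infty=1$. Both functions are continuous in $(c,\nu,v)$, because the maximum is over a compact set. Taking $v'=0$ gives the first of the inequalities

$$\frac{1-c}{D_\nu}\Phi(v)\le W_\nu(v)\le\max\Big\{\frac1{d_\nu(v)},\Phi(v)\Big\}.\tag{2}$$

The second follows from $d_\nu(v')\le d_\nu(v)$ and $\phi_x\ge1$.

The next two lemmas hold for finite $N$.

**Lemma 3.** *Let $v>0$ and suppose that*

$$\rho\le vt_1,\qquad d(\rho)\ge d_\nu(v).\tag{3}$$

*Then, for every $\mathbf s$, we have $\max\kappa/\kappa(\rho)\le W_\nu(v)$ and $\kappa(\rho)\ge d_\nu(v)/\Phi(v)$.*

*Proof:* Apply Lemma 2 with $t=\rho/v$. The second claim follows at once. If $\rho'\ge\rho$, then $\kappa(\rho')/\kappa(\rho)\le1/d(\rho)\le1/d_\nu(v)$.

Now let $\rho'=\alpha\rho$ with $0\le\alpha<1$. Lemma 2 gives

$$A(\alpha\rho)/A(\rho)\le\max_x\phi_x(v)/\phi_x(\alpha v).$$

The function $u\omega'(u)/\omega(u)=2/((1+u)(2+u))$ decreases, so $\omega(\alpha u)/\omega(u)$ is nondecreasing in $u$. Put $p=\omega(\alpha v)/\omega(v)\le1$. By (3), $\rho/t_i\le v$ and $\langle\omega\rangle_\rho\ge c\nu\omega(v)$. Therefore

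$$\frac{d(\alpha\rho)}{d(\rho)}\le\frac{1-c+p\langle\omega\rangle_\rho}{1-c+\langle\omega\rangle_\rho}\le\frac{d_\nu(\alpha v)}{d_\nu(v)}.$$

Multiplying the two bounds completes the proof. ∎

**Lemma 4.** *Let $v>0$ and suppose that*

$$\frac1N\sum_i(t_1/t_i)^2\ge\nu>0.\tag{4}$$

*If either $F(\rho)=F_\nu(v)$ or $d(\rho)=d_\nu(v)$, then (3) holds.*

*Proof:* For each $\varphi\in\{f,q,\omega\}$, the ratio $\varphi(u)/u^2$ decreases. For $f$, this follows from $f'(u)/u=(1+u)^{-2}$. Thus (4) gives $\langle\varphi\rangle_{vt_1}\ge c\nu\varphi(v)$. It follows that $F(vt_1)\ge F_\nu(v)$ and $d(vt_1)\ge d_\nu(v)$. Since $F$ and $d$ strictly increase, either hypothesis implies $\rho\le vt_1$.

It remains to bound $d(\rho)$ under the first hypothesis. Define $\nu'$ by $\langle\omega\rangle_\rho=c\nu'\omega(v)$. The ratios $q/\omega=(1+u)/(2+u)$ and $f/\omega$ increase, the latter because $f'/\omega'=u(1+u)/2$. As $\rho/t_i\le v$, we obtain

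$$\langle f\rangle_\rho\le c\nu'f(v),\qquad \langle q\rangle_\rho\le c\nu'q(v).$$

Hence $F_\nu(v)=F(\rho)\le F_{\nu'}(v)$, which forces $\nu'\ge\nu$. ∎

The matching examples are circulant. Let $\boldsymbol\Pi$ project onto $\max\{1,\lfloor(1-\nu)N\rfloor\}$ discrete Fourier vectors, and set

$$\mathbf R_T=\mathbf I+(T-1)\boldsymbol\Pi,\qquad T>1.\tag{5}$$

This describes point interferers seen by a half-wavelength uniform linear array (ULA), and it belongs to $\mathcal C_\nu$.

**Lemma 5.** *Fix $\nu\in(0,1]$, $g<\infty$ and $\epsilon\in(0,1)$, and let $T$ be sufficiently large. Suppose a steering-independent rule has $\Pr(\Gamma>g)\to0$ for $\mathbf R_T$ and every sequence of ULA steering vectors. Then, with $W_\nu(\infty)=\infty$,*

$$\Pr\{W_\nu(\rho(\hat\lambda))\le g+\epsilon\}\to1.$$

*Proof:* See Appendix B. ∎

## III. Exact Worst-Case Performance of EL-AMF

Let $v_{\rm EL}>0$ be the unique solution of $F_\nu(v)=c\ell$. Written out, this equation is

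$$\nu\log(1+v)=1+\frac{1-c}c\log\Big(1-c+\frac{c\nu v}{1+v}\Big).\tag{6}$$

**Theorem 1.** *Under (A1)–(A3), for every $\nu\in(0,1]$,*

$$G_\nu(\hat\lambda_{\rm EL})=W_\nu(v_{\rm EL}).$$

*The upper bound holds in every scenario with $\liminf N^{-1}\sum_i(t_1/t_i)^2\ge\nu$, including those with full-rank clutter. The value is approached by circulant covariance matrices and ULA steering vectors.*

*Proof:* Every scenario in $\mathcal C_\nu$ satisfies the stated condition. Choose $\nu_N\to\nu$ for which (4) holds. Put $\hat\rho=\rho(\hat\lambda_{\rm EL})$ and define $\hat v$ by $F_{\nu_N}(\hat v)=F(\hat\rho)$. Lemma 1 gives $\hat v=v_{\rm EL}+o_P(1)$. Lemmas 4, 3 and 1, together with continuity, give $\Gamma\le W_\nu(v_{\rm EL})+o_P(1)$.

For $\mathbf R_T$ we have $F=F_\nu+O(1/T)+o(1)$ on bounded intervals. Hence $\hat\rho=v_{\rm EL}+O(1/T)+o_P(1)$. Apply Lemma 5 with any $g>G_\nu(\hat\lambda_{\rm EL})$. Letting $T\to\infty$ and then $\epsilon\to0$ gives $W_\nu(v_{\rm EL})\le g$. ∎

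**Remark 2.** The left side of (4) is the stable rank of $\mathbf R^{-1}$ divided by $N$. Once it is bounded below, so is the performance of EL, whatever the clutter power.

At the two ends of the range of $\nu$, the answer becomes explicit.

**Theorem 2.** *Under (A1)–(A3), the following statements hold.*

*(i) For $\nu=1$, we have $v_{\rm EL}<2\sqrt c$ and*

$$G_1(\hat\lambda_{\rm EL})=\Big(1-\frac c{(1+v_{\rm EL})^2}\Big)^{-1}<\frac1{1-\mathrm e^{-2}}.\tag{7}$$

*The two sides of the inequality have the same limit as $c\to1$. Also, $\eta(\hat\lambda_{\rm EL})\ge(1-\mathrm e^{-2})/\cosh^2(1/2)-o_P(1)$ throughout $\mathcal C_1$.*

*(ii) For fixed $c$ and $\nu\to0$,*

$$G_\nu(\hat\lambda_{\rm EL})=\Big(\frac14+o(1)\Big)\exp\Big(1+\frac{\ell(c)}\nu\Big).\tag{8}$$

*In particular, $G_0(\hat\lambda_{\rm EL})=\infty$.*

*(iii) Take (5) with $T=\nu^{-1}\exp(1+\ell/\nu)$. Let $\mathbf s$ be uniform on the unit sphere and independent of the data. Then $\eta(0)/\eta(\hat\lambda_{\rm EL})$ converges in probability to a constant, which also has the form (8) as $\nu\to0$.*

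*Proof:* See Appendix C. ∎

**Remark 3.** Part (i) proves the near optimality of EL for clutter of rank $o(N)$. No nonnegative loading factor, even one chosen with knowledge of $\mathbf R$, asymptotically improves on EL by more than 0.632 dB. The clairvoyant matched filter improves on it by at most 1.68 dB.

**Remark 4.** Part (iii) shows that the failure does not require a special look direction. With strong clutter, almost all of the prescribed drop in likelihood must come from the $\nu N$ noise eigenvalues. Each contributes only about $\log\lambda$, so $\lambda$ becomes exponentially large in $1/\nu$.

## IV. Design of Minimax Steering-Independent Loading Rules

### A. The Exact Minimax Gap

**Theorem 3.** *Let (A1)–(A3) hold and let $\nu\in(0,1]$. The equation $J_\nu(v_*)=1$ has a unique solution. Every steering-independent rule, even one that knows $\mathbf R$, satisfies*

$$G_\nu(\hat\lambda)\ge M_\nu:=\frac1{d_\nu(v_*)},\qquad\text{and}\qquad\frac1{D_\nu}<M_\nu<\frac1{1-c}.\tag{9}$$

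*The value $M_\nu$ is attained by the smallest solution $\hat\lambda_\nu$ of*

$$\hat d(\lambda)=1/M_\nu.\tag{10}$$

*For $\nu=0$, the minimax gap is $M_0=1/(1-c)$.*

*Proof:* The function $J_\nu$ is continuous and nondecreasing. It starts at $1-c$ and tends to infinity. Hence some $v_*>0$ has $J_\nu(v_*)=1$. On $[0,v_*]$, the function $W_\nu=1/d_\nu$ strictly decreases.

Let $(x,v')$ attain the maximum in $J_\nu(v_*)$. Since $d_\nu(v')<1$, we have $0<x<\infty$ and $v'<v_*$. Put $k_x=d_\nu/\phi_x$, so that $k_x(v')/k_x(v_*)=1/d_\nu(v_*)>1$. In the variable $z=1/(1+v)$,

$$\frac{\partial\log k_x}{\partial z}=-\frac{2c\nu z}{D_\nu-c\nu z^2}+\frac{2x(1-z)}{(1+xz)(1+xz^2)}.$$

This strictly decreases on $[0,1]$. By concavity, $k_x(v)<k_x(v_*)$ for $v>v_*$. For such $v$,

$$W_\nu(v)\ge k_x(v')/k_x(v)>W_\nu(v_*).$$

Thus $v_*$ is the unique minimizer of $W_\nu$, and so it is the unique root. Lemma 5 now gives $G_\nu\ge\min W_\nu=M_\nu$. The other inequalities in (9) follow from $1-c<d_\nu(v_*)<D_\nu$.

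Equation (10) is solvable for large $N$, since $\hat d(0)=1-c_N$ and $\hat d(\infty)=1$. Choose $\nu_N\to\nu$ as in Theorem 1. By Lemma 1, with probability tending to one there is $\hat v=v_*+o_P(1)$ such that $d_{\nu_N}(\hat v)=d(\rho(\hat\lambda_\nu))$. Lemmas 4, 3 and 1 give $\Gamma\le M_\nu+o_P(1)$.

Finally, $G_0\ge G_\nu>1/D_\nu$ for every $\nu>0$, so $G_0\ge1/(1-c)$. The choice $\lambda=0$ attains this value because $\kappa(0)=1-c$ and $\kappa\le1$. ∎

**Remark 5.** Over unrestricted covariance matrices, no steering-independent rule has a smaller worst-case gap than the unloaded AMF. The dependence on $\mathbf s$ in [1] therefore cannot be removed. The term $1/d_\nu$ in (1) comes from steering vectors that are eigenvectors of $\mathbf R$, for which the nonadaptive filter is optimal.

**Remark 6.** EL is minimax exactly when $J_\nu(v_{\rm EL})=1$. This quantity is below one at $\nu=1$, since Appendix C shows that $v_{\rm EL}<2\sqrt c\le v_*$. It exceeds one for small $\nu$, by (8). Hence, for each $c$, EL is exactly minimax for at least one intermediate value of $\nu$.

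### B. Design of Edge Loading

Rule (10) requires $\nu$. We now replace that information by the lower edge of the sample spectrum. Let $\theta\in(0,t_1)$ be the unique solution of

$$\frac1K\sum_i\frac{t_i^2}{(t_i-\theta)^2}=1.\tag{11}$$

This is the standard equation for that edge [14]. Define

$$\hat u=(1-K^{-1/5})\,\hat t_1,\qquad\hat\theta=\hat u/\hat\delta(-\hat u).$$

**Lemma 6.** *In every scenario, $\Pr\{\hat\delta(-\hat u)>0\}\to1$ and $\hat\theta=\theta+o_P(1)$.*

*Proof:* See Appendix D. ∎

The *edge loading factor* $\hat\lambda_{\rm ed}$ solves

$$\frac\lambda{\hat\delta(\lambda)}=\beta\hat\theta,\qquad\beta=\frac{2\sqrt{c_N}}{1-\sqrt{c_N}}.\tag{12}$$

The left side has derivative $1/\hat d>0$ and increases from zero to infinity, so the solution is unique. If $\hat\delta(-\hat u)\le0$, set $\hat\lambda_{\rm ed}=0$. The rule uses only $N$, $K$ and the sample eigenvalues. The constant $\beta$ is chosen so that $\Phi(\beta)=1/(1-c_N)$.

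**Theorem 4.** *Under (A1)–(A3), edge loading has the minimax gap $G_0(\hat\lambda_{\rm ed})=1/(1-c)$. Simultaneously, for every $\nu\in(0,1]$,*

$$\frac1{D_\nu}<M_\nu\le G_\nu(\hat\lambda_{\rm ed})<\frac9{8D_\nu}.$$

*In low-rank clutter it has a strictly smaller worst-case gap than EL:*

$$G_1(\hat\lambda_{\rm ed})\le\Big(1-\frac c{(1+2\sqrt c)^2}\Big)^{-1}<G_1(\hat\lambda_{\rm EL}).$$

*Proof:* See Appendix E. ∎

## V. Performance Comparisons

Table I evaluates the formulas at the two ratios $N/K$ used in the final comparisons of [1]. The entries are asymptotic values or bounds, and no simulation is involved. The intervals come from (2).

**TABLE I.** Worst-case gap in dB.

| Rule | $\nu=1$, $c=1/2$ | $\nu=1$, $c=6/7$ | $\nu=0.05$, $c=1/2$ | $\nu=0.05$, $c=6/7$ |
|---|---|---|---|---|
| No loading | 3.01 | 8.45 | 3.01 | 8.45 |
| EL | 0.55 | 0.62 | 24.6 to 24.9 | 55.3 to 56.5 |
| Edge loading, upper bound | 0.39 | 0.48 | 3.01 | 8.45 |
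| Lower bound $1/D_\nu$ | 0 | 0 | 2.80 | 7.31 |

In low-rank clutter, the worst-case gap of EL changes by less than 0.1 dB between the two sample sizes. This is consistent with the nearly constant gain reported in [1], although those experiments have $N=24$. The last two columns show that this constancy does not extend to high clutter rank. The large losses require strong clutter. For example, Theorem 2(iii) uses a clutter level of about 44 dB when $c=1/2$ and $\nu=0.05$.

## VI. Conclusion and Future Work

For Gaussian data with bounded spectra and $N/K\to c<1$, we have determined the largest gain available from tuning the loading factor to the look direction.

- Against EL, the gain is below 0.632 dB for clutter of rank $o(N)$, and it is unbounded in general.
- Against the minimax steering-independent rule, it is exactly $M_\nu$, which lies between $1/D_\nu$ and $9/(8D_\nu)$.
- Edge loading stays within the latter bound without knowing the clutter rank or the noise power.

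These results are asymptotic, and the margin $K^{-1/5}$ in edge loading was chosen for the proof. Its calibration for small arrays remains open, as do the case $K<N$ and non-Gaussian clutter.

## Appendix A. Proof of Lemma 1

We use the following known limits for each fixed $\lambda>0$; see [4], [5], and Appendices A, B, D and E of [1]. With $\mathbf Q=(\hat{\mathbf R}+\lambda\mathbf I)^{-1}$,

$$\mathbf s^H\mathbf Q\mathbf s=\frac{\mathbf s^H(\mathbf R+\rho\mathbf I)^{-1}\mathbf s}{\delta}+o_P(1),\qquad \mathbf s^H\mathbf Q\mathbf R\mathbf Q\mathbf s=\frac{\mathbf s^H\mathbf R(\mathbf R+\rho\mathbf I)^{-2}\mathbf s}{\delta^2d}+o_P(1).$$

Also $\hat\delta=\delta+o_P(1)$ and $\hat d=d+o_P(1)$. The criterion maximized in [1] satisfies

$$\hat\delta^2\,|\mathbf w_\lambda^H\mathbf s|^2/(\mathbf w_\lambda^H\hat{\mathbf R}\mathbf w_\lambda)=(\mathbf s^H\mathbf R^{-1}\mathbf s)\,\kappa+o_P(1).$$

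The extreme eigenvalues of $\mathbf W$ tend to $(1\pm\sqrt c)^2$ [16]. Hence, with probability tending to one, all $\hat t_i$ lie in a fixed compact subset of $(0,\infty)$. Put $z=\lambda/(1+\lambda)$, so that $\mathbf w_\lambda=((1-z)\hat{\mathbf R}+z\mathbf I)^{-1}\mathbf s$. On that event, $\eta$, $\hat\delta$, $\hat d$ and the criterion are uniformly Lipschitz in $z\in[0,1]$. So are their deterministic counterparts, since $\rho\ge\lambda$ and $\rho'(\lambda)\le1/(1-c_N)$.

A finite grid in $z$ now makes these convergences uniform. As $\kappa\ge(1-c_N)t_1/t_N$, this proves all the assertions except the one about EL.

The Bartlett decomposition writes $\det\mathbf W$ as a product of independent gamma variables of shapes $K,\dots,K-N+1$, each divided by $K$. Also $(\operatorname{tr}\mathbf W-N)/K=o_P(1)$. Therefore

$$-K^{-1}\log\zeta_{0.5}\to-\int_0^c\log(1-u)\,du=c\ell.$$

Since $K^{-1}\sum_if(\lambda/\hat t_i)\ge c_Nf(\lambda/\hat t_N)$, the factor $\hat\lambda_{\rm EL}$ is bounded by a constant with probability tending to one. Moreover,

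$$\frac1K\sum_if(\lambda/\hat t_i)=\int_0^\lambda\frac{\hat\delta(\mu)-1+c_N}\mu\,d\mu-(\hat\delta(\lambda)-1+c_N).$$

The integrand and its deterministic counterpart are bounded. We may thus replace $\hat\delta$ by $\delta$, with error $o_P(1)$ uniformly on bounded intervals. Substituting $\mu=\rho\delta(\rho)$ turns the right side into

$$\frac1K\sum_i\log(1+\rho/t_i)-(1-c_N)\log\frac{\delta(\rho)}{1-c_N}=F(\rho).\qquad∎$$

## Appendix B. Proof of Lemma 5

As the look angle varies, $\|\boldsymbol\Pi\mathbf s\|^2$ varies continuously and takes the values 0 and 1. For every $x\in[0,\infty)$ there is therefore a ULA steering vector $\mathbf s_x$ with

$$T\|(\mathbf I-\boldsymbol\Pi)\mathbf s_x\|^2/\|\boldsymbol\Pi\mathbf s_x\|^2=x.$$

For any unit vector with this ratio, direct substitution gives

$$\frac1{A(\rho)}=\phi_x\Big(\frac{1+\rho}{1+\rho/T}-1\Big).\tag{13}$$

Choose $V$ with $(1-c)\Phi(V)>g+2$. By uniform continuity, there is a finite set $X\subset[0,\infty)$ such that restricting $x$ to $X$ in (1) changes $W_\nu$ by at most $\epsilon/4$ on $[0,V]$. Include $0$ and $1+V$ in $X$.

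For $x\in X$, uniformly in $\rho\le V$,

$$\kappa(\rho;\mathbf s_x)=d_\nu(\rho)/\phi_x(\rho)+O(1/T)+o(1).$$

In addition, $\kappa(\infty;\mathbf s_0)=1$, because $\mathbf s_0$ is an eigenvector. Consequently, for large $T$ and $N$ and all $\rho\le V$,

$$\max_{x\in X}\frac{\max\kappa(\cdot\,;\mathbf s_x)}{\kappa(\rho;\mathbf s_x)}\ge W_\nu(\rho)-\frac\epsilon2.$$

For $\rho>V$, take $x=1+V$. Then $\kappa(\rho)\le A(V)$ and $\kappa(0)=1-c_N$, so the left side exceeds $g+1$.

The rule returns the same $\hat\lambda$ for all $\mathbf s_x$. By the hypothesis, Lemma 1 and a union bound over $X$, the left side at $\rho(\hat\lambda)$ is at most $g+\epsilon/2$ with probability tending to one. The claim follows. ∎

## Appendix C. Proof of Theorem 2

We need the following inequality here and in Appendix E.

**Lemma 7.** *For $0<r<1$ and all $x,v'\ge0$,*

$$\Big(1-\frac{r^2}{(1+v')^2}\Big)\phi_x(2r)\le\phi_x(v').$$

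*Proof:* The case $v'\ge2r$ follows from monotonicity. With $a=1+v$, the Cauchy–Schwarz inequality gives

$$\frac{\partial\log\phi_x}{\partial\log a}=\frac{2a(a-1)x}{(a^2+x)(a+x)}\le2\frac{\sqrt a-1}{\sqrt a+1}\le\frac{\log a}2.$$

Put $L=\log(1+2r)<\log3<9/8$, and write $\log(1+v')=\alpha L$ with $0\le\alpha<1$. Integration gives

$$\log\frac{\phi_x(2r)}{\phi_x(v')}\le\frac{L^2(1-\alpha^2)}4.$$

We claim that $1-\alpha^2\le\mathrm e^{L(1-2\alpha)}$. This is clear for $\alpha\le1/2$. For $\alpha>1/2$ it follows from

$$-\log(1-\alpha^2)\ge\alpha^2(1+\alpha^2/2)\ge\tfrac98(2\alpha-1).$$

Since $L^2\mathrm e^L\le(\mathrm e^L-1)^2=4r^2$, the logarithm above is at most $r^2\mathrm e^{-2\alpha L}$. This is at most $-\log(1-r^2/(1+v')^2)$. ∎

**Part (i).** Put $L=\log(1+v_{\rm EL})$. Equation (6) gives

$$L=1+\frac{1-c}c\log(1-c\mathrm e^{-L})<1-(1-c)\mathrm e^{-L}.$$

Thus $L<1$. Using $\mathrm e^l-1\le2l$ on $[0,1]$, we also obtain

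$$c>1-(1-L)\mathrm e^L=\int_0^Ll\mathrm e^l\,dl\ge\frac12\int_0^L(\mathrm e^l-1)\mathrm e^l\,dl=\frac{v_{\rm EL}^2}4.$$

Lemma 7 with $r=\sqrt c$ gives $J_1(2\sqrt c)\le1$. Hence $W_1=1/d_1$ on $[0,2\sqrt c]$, which proves the equality in (7).

Write $c=\mathrm e^{-2y}$. The inequality in (7) says that $L>1-y$, which is clear for $y\ge1$. For $0<y<1$, monotonicity of $F_1$ reduces it to

$$y>-(\mathrm e^{2y}-1)\log(1-\mathrm e^{-1-y}).$$

Because $-\log(1-z)\le z/\sqrt{1-z}$, it suffices to show that

$$\frac{\sinh y}y\,(1-\mathrm e^{-1-y})^{-1/2}<\frac{\mathrm e}2.$$

Both factors on the left are log-convex. Their product is below $1.27$ at $y=0$ and at $y=1$, while $\mathrm e/2>1.35$. This proves (7).

The bounds $1-y<L<1$ give the limit as $c\to1$. The bound on $\eta$ follows from the second claim of Lemma 3, applied as in Theorem 1, and from $\Phi(v_{\rm EL})=\cosh^2(L/2)$.

**Part (ii).** Equation (6) can be written as

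$$\nu L=\ell+\frac{1-c}c\log\Big(1+\frac{c\nu(1-\mathrm e^{-L})}{1-c}\Big).$$

It first gives $L\ge\ell/\nu$, and then $L=\ell/\nu+1+O(\nu)$. With $V=\exp(1+\ell/\nu)$, we have $v_{\rm EL}\sim V$. Both sides of (2) are then asymptotic to $V/4$.

**Part (iii).** Here $T=V/\nu$. By Lemma 1, the effective EL loading converges to the solution $\rho$ of

$$c\nu f(\rho)+c(1-\nu)f(\rho/T)+\psi\big(c\nu q(\rho)+c(1-\nu)q(\rho/T)\big)=c\ell.$$

Since $\rho\le v_{\rm EL}$, we have $\rho/T=O(\nu)$. Both $f$ and $\psi$ vanish quadratically at zero, so the second and third terms are $O(\nu^2)$. Thus $f(\rho)=\ell/\nu+O(\nu)$. This gives $\rho\sim V$ and $d(\rho)=1-c+O(\nu)$.

For uniform $\mathbf s$, the energy $\|(\mathbf I-\boldsymbol\Pi)\mathbf s\|^2$ tends to $\nu$ almost surely. Condition on $\mathbf s$ and apply (13), in which $x$ tends to $V/(1-\nu)$. It gives $1/A(\rho)\sim V/4$. Hence $\kappa(0)/\kappa(\rho)\sim V/4$, and Lemma 1 completes the proof. ∎

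## Appendix D. Proof of Lemma 6

On $[0,t_1)$, define

$$U(y)=y\Big(1-\frac1K\sum_i\frac{t_i}{t_i-y}\Big).$$

Then $U'(\theta)=0$ and $U''\le-2c_N/t_N$.

We use two published results. First, if $0<y<t_1$ and $U'(y)>0$, then $U(y)$ lies outside the support of the generalized Marchenko–Pastur law determined by $c_N$ and the spectrum of $\mathbf R$ [14]. That support therefore avoids $(0,U(\theta))$.

Second, suppose that the population spectral distributions converge and are uniformly bounded. If a compact interval in $(0,\infty)$ lies in an open interval avoiding these supports for all large $N$, then almost surely it eventually contains no sample eigenvalue [15].

Pass to subsequences along which the spectral distribution and $U(\theta)$ converge. Since $\hat t_1$ is bounded away from zero, these results give

$$\hat t_1\ge U(\theta)-o_P(1).\tag{14}$$

Next we show that $\hat u=U(\hat\theta)+o_P(1)$. Put $\varepsilon=K^{-1/5}$ and $\mathbf G=(\hat{\mathbf R}-\hat u\mathbf I)^{-1}$. In an eigenbasis of $\mathbf R$, the rows of the data matrix are $\sqrt{t_i}\,\boldsymbol\xi_i^H$ with independent $\boldsymbol\xi_i\sim\mathcal{CN}(\mathbf 0,\mathbf I_K)$. Let $\mathbf Y_i$ be the data matrix without row $i$. The Schur complement formula gives

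$$\frac1{G_{ii}}=\frac{t_i}K\boldsymbol\xi_i^H\mathbf B_i\boldsymbol\xi_i-\hat u,\qquad \mathbf B_i=\mathbf I-\mathbf Y_i^H(\mathbf Y_i\mathbf Y_i^H-K\hat u\mathbf I)^{-1}\mathbf Y_i.$$

Although $\hat u$ depends on $\boldsymbol\xi_i$, an eigenbasis of $\mathbf B_i$ can be chosen from $\mathbf Y_i$ alone. The eigenvalues are $-\hat u/(\tau-\hat u)$, where $\tau\ge\hat t_1$ runs over the eigenvalues of $\mathbf Y_i\mathbf Y_i^H/K$, together with $K-N+1$ ones. Ordered by increasing $\tau$, with the ones last, they form a nondecreasing sequence in $[-1/\varepsilon,1]$.

Summation by parts therefore bounds $|\boldsymbol\xi_i^H\mathbf B_i\boldsymbol\xi_i-\operatorname{tr}\mathbf B_i|$ by $3/\varepsilon$ times the largest absolute partial sum of $K$ independent centered exponential variables. By Bernstein's inequality and a union bound, these partial sums are $O_P(\sqrt{K\log K})$ uniformly in $i$. Interlacing gives $K^{-1}\operatorname{tr}\mathbf B_i=\hat\delta(-\hat u)+O(1/(\varepsilon K))$. Hence, uniformly in $i$,

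$$1/G_{ii}=t_i\hat\delta(-\hat u)-\hat u+O_P(K^{-3/10}\sqrt{\log K}).$$

Since $1/G_{ii}\ge\varepsilon\hat t_1$, it follows that $t_i\hat\delta(-\hat u)-\hat u=(1+o_P(1))/G_{ii}$. With probability tending to one, this gives $\hat\delta(-\hat u)>0$ and $\hat\theta<t_1$. It also gives

$$1-c_N-\hat\delta(-\hat u)=\frac{\hat u}K\sum_iG_{ii}=\frac{1+o_P(1)}K\sum_i\frac{\hat\theta}{t_i-\hat\theta}.$$

The left side lies in $[0,1]$, so the relative error is also an additive error $o_P(1)$. Multiplying by $\hat\theta$ yields $\hat u=U(\hat\theta)+o_P(1)$.

By (14), $U(\hat\theta)\ge U(\theta)-o_P(1)$. Uniform strong concavity of $U$ now gives $\hat\theta=\theta+o_P(1)$. ∎

## Appendix E. Proof of Theorem 4

Lemmas 1 and 6 give $\rho(\hat\lambda_{\rm ed})=\beta\theta+o_P(1)$. In each scenario, $\kappa$ is uniformly Lipschitz and bounded below. It therefore suffices to study $\rho=\beta\theta$.

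**Unrestricted covariance matrices.** Since $\theta<t_1$, Lemma 2 gives $A(\rho)\ge1/\Phi(\beta)=1-c$. The ratio $\kappa(\rho')/\kappa(\rho)$ is at most $1/A(\rho)$ for $\rho'\le\rho$, and at most $1/d(\rho)$ for $\rho'\ge\rho$. Both bounds are at most $1/(1-c)$. Theorem 3 supplies the matching lower bound.

**Reduction for $\nu>0$.** By continuity in $(c,\nu)$, we may work at finite $N$ and assume that $t_1$ has multiplicity at least $\nu N$. Put

$$r=\sqrt c,\qquad r'=\sqrt{c\nu/D_\nu}\le r,\qquad v=\beta(1-r').$$

Then

$$D_\nu=\frac{1-r^2}{1-r'^2},\qquad d_\nu(u)=D_\nu\Big(1-\frac{r'^2}{(1+u)^2}\Big),\qquad v-2r'=\frac{2(r-r')}{1-r}\ge0.\tag{15}$$

With $\chi(y)=(1-y)^{-2}-1$, equation (11) becomes

$$\frac1N\sum_i\chi(\theta/t_i)=\frac{1-c}c=\nu\chi(1-r').$$

The multiplicity of $t_1$ forces $\theta/t_1\le1-r'$, that is, $\rho\le vt_1$. The ratio $\omega(\beta y)/\chi(y)$ decreases, because its numerator is concave, its denominator is convex, and both vanish at zero. Consequently,

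$$\frac1N\sum_i\omega(\beta\theta/t_i)\ge\nu\,\omega(v).$$

Thus (3) holds, and Lemma 3 gives $G_\nu(\hat\lambda_{\rm ed})\le W_\nu(v)$.

For $\nu=1$ we have $v=2\sqrt c>v_{\rm EL}$, and $W_1(v)=1/d_1(v)$ by Lemma 7. This proves the last assertion of the theorem.

**The constant $9/8$.** By (15),

$$\frac{D_\nu}{d_\nu(v)}\le\Big(1-\frac{r'^2}{(1+2r')^2}\Big)^{-1}<\frac98.\tag{16}$$

Suppose first that $r'\ge8/19$. For all $x,u\ge0$,

$$\phi_x'(u)=\frac{2x(1+x)u}{(1+x+u)^3}\le\frac{2(1+x)^2u}{(1+x+u)^3}\le\frac8{27}.$$

Also $(r+r')/(1+r)\ge2r'/(1+r')\ge16/27$. Lemma 7 and (15) therefore give

$$J_\nu(v)\le D_\nu\max_x\frac{\phi_x(v)}{\phi_x(2r')}\le D_\nu\Big(1+\frac{16}{27}\,\frac{r-r'}{1-r}\Big)\le D_\nu\Big(1+\frac{r^2-r'^2}{1-r^2}\Big)=1.$$

Hence $W_\nu(v)=1/d_\nu(v)$, and (16) applies.

Suppose next that $r'<8/19$. Convexity of $\Phi$ gives $\Phi(v)\le r'+(1-r')/(1-r^2)$. Therefore

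$$D_\nu\Phi(v)\le\frac{1-r^2r'}{1-r'^2}\le1+\frac{r'^2}{1+r'}<1+\frac{64}{513}<\frac98.$$

Together with (2) and (16), this gives $W_\nu(v)<9/(8D_\nu)$. ∎
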